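# A Short Proof of the Suboptimality Bound for Robust Offline Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline model-based reinforcement learning (MBRL) selects the policy with the best worst-case return over a set of plausible world models. Chen et al. (2025) bound the suboptimality of this policy when the set is an empirical KL ball. Their proof estimates the model error on the dataset, then transfers it to the population with Bernstein's inequality. We replace both stages by one application of Markov's inequality to a product over the samples. The proof is self-contained. It halves the coefficient of the radius and improves the sampling term from $N^{-1/4}$ to $N^{-1/2}$.

We also repair a gap in the original argument, whose union bound ranges over a data-dependent set. When models are counted in a fixed class, the stated inequality holds with constant $1$. When they are counted in the realized ball, it holds with an explicit constant depending on the size of the model class, and we show that this dependence cannot be removed.

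## 1 Introduction and Related Works

Offline MBRL learns a policy from a world model fitted to logged transitions. Since many models may fit the same data, pessimistic methods optimize against the least favorable one. Uehara and Sun (2021) analyze this principle for total variation (TV) balls and likelihood-ratio sets. Bhardwaj et al. (2023) analyze a relative version for likelihood-based sets. Both works obtain $N^{-1/2}$ rates at a prescribed radius.

Closest to this paper is Theorem 3.1 of Chen et al. (2025), the guarantee behind their algorithm ROMBRL. It treats a KL ball of any radius that contains the true model with high probability, and theirs is the only proof of it that we know. After the usual reduction from return to model error, that proof has four steps:

1. Split the population error into an empirical error and a deviation.
2. Split the empirical error again, by the triangle inequality through the center of the ball.
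3. Bound each piece using Lemma 25 of Agarwal et al. (2020).
4. Bound the deviation by a variance estimate, Bernstein's inequality and a union bound.

Substituting Pinsker's and Hoeffding's inequalities would shorten the last two steps, but would leave both decompositions and two imported inequalities in place.

**None of these steps is needed if the errors at the samples are combined by multiplication.** Let $f$ be the squared TV error of a model, and consider $\prod_i(1-f(s_i,a_i))$. For models in a ball of radius $\epsilon$ containing the truth, Jensen's inequality shows that this product is at least $e^{-2N\epsilon}$. By independence, its expectation is exactly $(1-\mathbb E f)^N$. Markov's inequality compares the two.

The ingredients have earlier sources. The pessimism argument is that of Uehara and Sun (2021), and the simulation lemma goes back to Kearns and Singh (2002). Our Lemma A.1 is a known three-measure form of the inequality of Bretagnolle and Huber (1979): see Sason (2015, Proposition 2 and Eq. (29) with $\alpha=1/2$), who credits the underlying Rényi inequality to van Erven and to Shayevitz. We prove it using the product of $\int\min$ and $\int\max$ familiar from Tsybakov (2009, Section 2.4). The expectation of the sample product is a $[0,1]$-valued version of the Occam argument of Blumer et al. (1987). What we add is the observation that these last two tools both involve $1-\mathrm{TV}^2$, so they combine with no intermediate estimate.

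This paper contributes: (1) a short proof of a stronger form of the theorem, including its finite-horizon and covering-number variants; (2) a determination of how its constant must depend on the model class when the realized ball is counted.

## 2 Background

**Offline Model-based Reinforcement Learning:** Fix state and action spaces $\mathcal S,\mathcal A$, an initial distribution $d_0$ and a discount $\gamma\in[0,1)$. A world model $\phi$ in a class $\mathcal M$ assigns to each $x=(s,a)$ a distribution $P_\phi(\cdot|x)$ of the reward and next state $(r,s')\in[0,1]\times\mathcal S$. The true model is $\phi^*$.

For a policy $\pi_\theta:\mathcal S\to\Delta_{\mathcal A}$, let $V(s;\theta,\phi)$ be the expected discounted return from $s$ in model $\phi$, and let $J(\theta,\phi)=\mathbb E_{s\sim d_0}V(s;\theta,\phi)$. Write $d^t_{\theta,\phi}$ for the law of $(s_t,a_t)$ and put $d_{\theta,\phi}=(1-\gamma)\sum_{t\ge0}\gamma^t d^t_{\theta,\phi}$.

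The dataset consists of $N$ transitions collected by a behavior policy $\mu$. As in Chen et al. (2025, Appendix B), its state-action pairs $x_1,\dots,x_N$ are independent draws from $\rho=d_{\mu,\phi^*}$.

**The Robust Objective:** Let $\bar\phi\in\mathcal M$ be a maximum likelihood estimator, and let $\epsilon\ge0$, which may depend on the data. The uncertainty set and the learned policy are

$$
\Phi=\Big\{\phi\in\mathcal M:\ \frac1N\sum_{i=1}^N \mathrm{KL}\big(P_{\bar\phi}(\cdot|x_i)\,\|\,P_\phi(\cdot|x_i)\big)\le\epsilon\Big\},
\qquad
\hat\theta\in\arg\max_\theta\ \inf_{\phi\in\Phi}J(\theta,\phi).
\tag{1}
$$

**Concentrability:** With $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, define

$$
f_\phi(x)=\mathrm{TV}\big(P_\phi(\cdot|x),P_{\phi^*}(\cdot|x)\big)^2\in[0,1].
$$

A comparator $\theta^*$ is any member of the policy class in Eq. (1). Its concentrability coefficient is

$$
C_{\phi^*,\theta^*}=\sup_{\phi\in\mathcal M}\frac{\mathbb E_{d_{\theta^*,\phi^*}}f_\phi}{\mathbb E_\rho f_\phi},
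$$

where $0/0=0$. Throughout, $\delta\in(0,1)$, and a bound containing an infinite coefficient or cardinality is read as vacuous.

## 3 Theoretical Results

Chen et al. (2025, Theorem 3.1) assume $\mathbb P(\phi^*\in\Phi)\ge1-\delta/2$. They conclude that, for any comparator, with probability at least $1-\delta$,

$$
J(\theta^*,\phi^*)-J(\hat\theta,\phi^*)\le
\frac{\sqrt{C_{\phi^*,\theta^*}}}{(1-\gamma)^2}
\sqrt{4\epsilon+c\left(\sqrt{\frac{\log(2|\Phi|/\delta)}{N}}+\frac{\log(2|\Phi|/\delta)}{N}\right)},
\tag{2}
$$

for an unspecified constant $c$. We prove the following sharper inequality. (The complete proof is in Appendix A.)

**Theorem 3.1.** *Let $\mathcal F\subseteq\mathcal M$ be a finite set that does not depend on the data, and assume $\mathbb P(\phi^*\in\Phi\subseteq\mathcal F)\ge1-\delta/2$. Then, with probability at least $1-\delta$, all comparators simultaneously satisfy*

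$$
J(\theta^*,\phi^*)-J(\hat\theta,\phi^*)\le
\frac{\sqrt{C_{\phi^*,\theta^*}}}{(1-\gamma)^2}
\sqrt{2\epsilon+\frac{\log(2|\mathcal F|/\delta)}{N}}.
\tag{3}
$$

For $\mathcal F=\mathcal M$, the probability assumption is exactly the original one.

To deduce Eq. (2), we must say what $|\Phi|$ counts. The original proof treats $\Phi$ as fixed in its union bound, and Appendix E of that paper replaces $|\Phi|$ by a covering number of the whole class. The statement itself, however, refers to the size of the random set in Eq. (1). Theorem 3.1 covers both readings.

**Corollary 3.2 (the theorem of Chen et al.).** *Assume $\mathbb P(\phi^*\in\Phi)\ge1-\delta/2$. Then Eq. (2) holds with probability at least $1-\delta$ in each of the following cases.*

*(i) $\Phi$ is nonrandom, or $|\Phi|$ is read as the size of a fixed class containing $\Phi$. Here $c=1$.*

*(ii) $|\Phi|$ is the realized cardinality and $\mathcal M$ is finite. Here*

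$$
c=\max\Big\{1,\ \frac{\log|\mathcal M|}{\sqrt{N\log2}}\Big\}.
$$

*Proof.* For (i), let $\mathcal F$ be the fixed set in question. For (ii), take $\mathcal F=\mathcal M$. Since $\bar\phi\in\Phi$, we have $L:=\log(2|\Phi|/\delta)\ge\log(2/\delta)\ge\log2$. Hence

$$
\frac{\log(2|\mathcal M|/\delta)}N\le\frac{\log|\mathcal M|}{N}+\frac LN\le c\Big(\sqrt{\frac LN}+\frac LN\Big).\qquad\square
$$

**Thus, for every finite model class, Eq. (2) holds exactly as written with $c=\max\{1,2\log|\mathcal M|\}$.** This constant is independent of $N,\delta,\epsilon,\gamma$ and the comparator. Once $N\ge(\log|\mathcal M|)^2/\log 2$, one can take $c=1$.

One might ask for the realized cardinality together with a single constant valid for all classes and sample sizes. That reading is false. (Appendix B gives the construction.)

**Theorem 3.3.** *Let $\gamma\in[0,1)$, and let $n,N$ be integers with $2\le n\le e^N$. There is an instance with $|\mathcal M|=n+1$, $\epsilon=0$ and $\phi^*\in\Phi$ almost surely, with the following property. If Eq. (2), with the realized $|\Phi|$ and $\delta=1/3$, holds with probability at least $1-\delta$, then*

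$$
c\ge\frac{(1-\gamma)^2\log n}{40\sqrt N}.
$$

Taking $n=2^N$ rules out a universal constant. For fixed $\gamma$, the term $\log|\mathcal M|/\sqrt N$ in Corollary 3.2(ii) is therefore necessary in this range, up to a constant factor. Infinite classes and finite horizons are treated in Appendix C.

## 4 Conclusion

The guarantee for the KL-constrained maximin policy follows from a lower bound on one product and a formula for its expectation. The argument needs no triangle inequality, variance estimate or imported concentration bound. It also uses no property of the estimator $\bar\phi$, so Theorem 3.1 holds for any choice of center.

## Appendix A. Proof of Theorem 3.1

Two elementary lemmas are needed, and we prove both.

**Lemma A.1.** *Any three probability measures on a common space satisfy*

$$
1-\mathrm{TV}(P,Q)^2\ge\exp\big(-\mathrm{KL}(R\|P)-\mathrm{KL}(R\|Q)\big).
$$

*Proof.* Let $p,q,w$ be the densities of $P,Q,R$ with respect to $P+Q+R$. We may assume both divergences are finite, so $\log(p/w)$ and $\log(q/w)$ are $R$-integrable. We have $\int\min(p,q)=1-\mathrm{TV}(P,Q)$ and $\int\max(p,q)=1+\mathrm{TV}(P,Q)$. For either integrand $u$, Jensen's inequality gives $\log\int u\ge\log\mathbb E_R[u/w]\ge\mathbb E_R\log(u/w)$. Adding the two inequalities,

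$$
\log\big(1-\mathrm{TV}(P,Q)^2\big)\ge\mathbb E_R\log\frac{\min(p,q)\max(p,q)}{w^2}=\mathbb E_R\log\frac pw+\mathbb E_R\log\frac qw.\qquad\square
$$

**Lemma A.2 (simulation).** *With $H=1/(1-\gamma)$, every model $\phi$ satisfies*

$$
J(\theta^*,\phi^*)-J(\theta^*,\phi)\le H^2\,\mathbb E_{d_{\theta^*,\phi^*}}\sqrt{f_\phi}.
$$

*Proof.* Put $V=V(\cdot\,;\theta^*,\phi)$ and $g(r,s')=r+\gamma V(s')\in[0,H]$. Run $\pi_{\theta^*}$ in the true model. By telescoping,

$$
J(\theta^*,\phi^*)-J(\theta^*,\phi)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[g(r_t,s_{t+1})-V(s_t)\big].
$$

Here $\mathbb E\,g(r_t,s_{t+1})=\mathbb E\int g\,dP_{\phi^*}(\cdot|s_t,a_t)$, while the Bellman equation gives $\mathbb E\,V(s_t)=\mathbb E\int g\,dP_\phi(\cdot|s_t,a_t)$. Since $0\le g\le H$, the two integrals differ by at most $H\sqrt{f_\phi(s_t,a_t)}$. Now sum, using $\sum_t\gamma^td^t_{\theta^*,\phi^*}=Hd_{\theta^*,\phi^*}$. $\square$

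**Proof of the theorem.** Let $m_\phi=\mathbb E_\rho f_\phi$, and define the nonnegative random variable

$$
W=\sum_{\phi\in\mathcal F}e^{Nm_\phi}\prod_{i=1}^N\big(1-f_\phi(x_i)\big).
$$

By independence,

$$
\mathbb EW=\sum_{\phi\in\mathcal F}\big(e^{m_\phi}(1-m_\phi)\big)^N\le|\mathcal F|.
$$

By Markov's inequality and the assumption, with probability at least $1-\delta$ we have both $W\le2|\mathcal F|/\delta$ and $\phi^*\in\Phi\subseteq\mathcal F$. Fix a dataset for which this holds.

Let $\phi\in\Phi$. Apply Lemma A.1 to $(P,Q,R)=(P_\phi,P_{\phi^*},P_{\bar\phi})$ at each $x_i$ and multiply. Both $\phi$ and $\phi^*$ satisfy the constraint in Eq. (1), so $\prod_i(1-f_\phi(x_i))\ge e^{-2N\epsilon}$. Therefore $e^{N(m_\phi-2\epsilon)}\le W\le 2|\mathcal F|/\delta$, that is,

$$
m_\phi\le\beta:=2\epsilon+\frac{\log(2|\mathcal F|/\delta)}N .
$$

For any comparator, Jensen's inequality and the definition of $C_{\phi^*,\theta^*}$ now give $\mathbb E_{d_{\theta^*,\phi^*}}\sqrt{f_\phi}\le\sqrt{C_{\phi^*,\theta^*}\beta}$ for every $\phi\in\Phi$. Using in turn $\phi^*\in\Phi$, the optimality of $\hat\theta$ and Lemma A.2,

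$$
J(\hat\theta,\phi^*)\ \ge\ \inf_{\phi\in\Phi}J(\hat\theta,\phi)\ \ge\ \inf_{\phi\in\Phi}J(\theta^*,\phi)\ \ge\ J(\theta^*,\phi^*)-H^2\sqrt{C_{\phi^*,\theta^*}\beta}.
$$

This is Eq. (3). $\square$

## Appendix B. Proof of Theorem 3.3

**The instance.** There is one state, the actions are the vectors $a\in\{0,1\}^n$, and all stationary randomized policies are allowed. Let $\mathcal M=\{\phi^*,\phi_1,\dots,\phi_n\}$, with deterministic rewards:

- The true model $\phi^*$ pays $1$ for the all-ones action and $1/2$ for every other action.
- The model $\phi_j$ pays $0$ if $a_j=1$, and $1/2$ if $a_j=0$.

The comparator always plays the all-ones action. The behavior policy draws the coordinates independently from $\mathrm{Bernoulli}(p)$, where $p=1-n^{-1/N}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $p\ge(\log n)/(2N)$. Also $f_{\phi_j}(a)=a_j$, so

$$
C_{\phi^*,\theta^*}=\frac1p\le\frac{2N}{\log n}.
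$$

**The uncertainty set.** Every maximum likelihood estimator reproduces the observed rewards, so it agrees with $\phi^*$ at all sampled actions. Hence $\Phi$ consists of $\phi^*$ and those $\phi_j$ for which coordinate $j$ is zero in every sampled action. These $n$ events are independent, each with probability $(1-p)^N=1/n$. Exactly one occurs with probability $(1-1/n)^{n-1}>1/e>1/3$. On this event, $\Phi=\{\phi^*,\phi_j\}$ for some $j$.

**The gap.** The rewards of $\phi_j$ never exceed those of $\phi^*$, so on this event $\hat\theta$ maximizes $J(\cdot,\phi_j)$. It therefore plays only actions with $a_j=0$, and its true gap to the comparator is $1/(2(1-\gamma))$.

If Eq. (2) holds with probability at least $2/3$, it holds for some dataset in this event. There $2|\Phi|/\delta=12$, and squaring gives

$$
\frac{(1-\gamma)^2}{4}\le\frac{2N}{\log n}\,c\left(\sqrt{\frac{\log12}N}+\frac{\log12}N\right)\le\frac{10c\sqrt N}{\log n}.\qquad\square
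$$

## Appendix C. Discussion on Infinite Classes and Finite Horizons

**Infinite classes.** Assume $\mathbb P(\phi^*\in\Phi)\ge1-\delta/2$. Let $\mathcal G$ be a fixed finite set of measurable functions $\mathcal S\times\mathcal A\to[0,1]$. Suppose every $\phi\in\mathcal M$ has some $\ell\in\mathcal G$ with $f_\phi-\eta\le\ell\le f_\phi$. In Appendix A, use

$$
W=\sum_{\ell\in\mathcal G}e^{N\mathbb E_\rho\ell}\prod_{i=1}^N\big(1-\ell(x_i)\big).
$$

As before, $\mathbb EW\le|\mathcal G|$. Since $1-\ell\ge1-f_\phi$ and $m_\phi\le\mathbb E_\rho\ell+\eta$, the proof goes through with

$$
\beta=2\epsilon+\eta+\frac{\log(2|\mathcal G|/\delta)}N.
$$

A finite cover of $\mathcal M$ of radius $\xi$ in the distance $\sup_x\mathrm{TV}$ supplies such a set. Indeed, $|f_\phi-f_{\phi'}|\le2\xi$ when $\phi'$ covers $\phi$, so we may take $\ell=\max(f_{\phi'}-2\xi,0)$ and $\eta=4\xi$.

For tabular MDPs, take instead $\ell=\lfloor Nf_\phi\rfloor/N$. Then $\eta=1/N$ and $|\mathcal G|\le(N+1)^{|\mathcal S||\mathcal A|}$. This recovers the tabular bound of Chen et al. (2025, Appendix E), with a count smaller than their $\binom{KN+K-1}{K-1}^{|\mathcal S||\mathcal A|}$ for every alphabet size $K\ge2$.

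**Finite horizons.** For horizon $h$, set $H=\sum_{t<h}\gamma^t$ and $d_{\theta,\phi}=H^{-1}\sum_{t<h}\gamma^td^t_{\theta,\phi}$. In Lemma A.2, let $V_t$ be the value in model $\phi$ with $h-t$ steps remaining, so that $V_h=0$, and put $g_t(r,s')=r+\gamma V_{t+1}(s')\in[0,H]$. The terms $\gamma^t\big(g_t(r_t,s_{t+1})-V_t(s_t)\big)$ telescope over $t<h$, and the rest of the proof is unchanged. Eq. (3) and Corollary 3.2 then hold with $(1-\gamma^h)^2/(1-\gamma)^2$ in place of $1/(1-\gamma)^2$.
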